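# A Short Proof of Asymptotic Normality for Semiparametric Localized Bandwidths under Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A localized bandwidth for kernel density estimation can be obtained by placing a prior on the bandwidth and taking the posterior mean at each density point. Cheng, Gao, and Zhang (2014) showed that this estimator is asymptotically normal at the root-$n$ rate. Their result assumes stationary data with a suitable $\alpha$-mixing rate, a bounded kernel, integrability and Lipschitz conditions on the prior, and hyperparameters estimated with error $o_P(n^{-1/2})$. This paper proves the result in three short steps, jointly at finitely many points and under a subset of their assumptions. The steps are Jensen's inequality, Markov's inequality and a ratio identity. Serial dependence enters only through Ibragimov's central limit theorem, which the original proof also cites and which is proved here in an appendix.

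KEYWORDS: Asymptotic normality; localized bandwidth; strong mixing.

## 1 Introduction

The amount of smoothing that suits a kernel density estimator near a mode is seldom the amount that suits it in the tails (Silverman, 1986). One remedy is to let the bandwidth depend on the density point. Gangopadhyay and Cheung (2002) did so by treating the bandwidth as a parameter and computing its posterior mean at each point. Kulasekera and Padgett (2006) used this idea for censored data, and de Lima and Atuncar (2011) for multivariate data.

Cheng, Gao, and Zhang (2014), hereafter CGZ, developed an asymptotic theory for this construction with dependent data and estimated hyperparameters. Their main result is that the semiparametric localized bandwidth (SLB) estimator is asymptotically normal at the root-$n$ rate. It appears as their Theorem 3 for one point and Theorem 4 for several points, while their Theorems 1 and 2 treat known hyperparameters. Theirs is the closest earlier work, and we know of no other proof of these statements. A related journal article is Cheng, Gao, and Zhang (2019). We have seen only its abstract, so all comparisons below refer to the 2014 paper.

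CGZ linearize the ratio that defines the estimator and calculate the covariances of the resulting summands. They then apply a weighted Hölder inequality, a mixing covariance inequality, a central limit theorem and the ergodic theorem. The covariance calculation is repeated for several points. Estimated hyperparameters require a second ratio expansion and a second mixing argument, which shows that the kernel estimator is consistent at each fixed bandwidth.

This paper keeps the linearization, which is the usual delta method, and the central limit theorem. The remaining work is reduced in three ways.

(i) Jensen's inequality under the prior shows that the numerator and the denominator are each an average of variables with enough moments. The central limit theorem then handles both, so the ergodic theorem and the assumption of a finite prior mean are not needed.

(ii) The second mixing argument is removed. Because the kernel estimator is nonnegative and its mean does not depend on $n$, Markov's inequality alone controls the effect of estimating the hyperparameters. Domination arguments of this kind are standard in two-step estimation (Newey and McFadden, 1994).

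(iii) One identity gives all four theorems at once, and no covariance of kernel terms has to be calculated or bounded.

Section 2 defines the estimator, Section 3 states the assumptions and the theorem, and Section 4 concludes. Appendix A contains the proof, and replaces the proofs of Theorems 1–4 of CGZ. Appendix B proves the classical central limit theorem, and can be skipped by a reader content to cite it as CGZ do.

## 2 Semiparametric localized bandwidth

Let $X_1,\dots,X_n$ have common density $f$. For a kernel $K$ and $h>0$, write $K_h(y)=K(y/h)/h$ and

$$
\widehat f(x|h)=\frac1n\sum_{i=1}^nK_h(X_i-x),\qquad f(x|h)=\mathbb E\,K_h(X_1-x).
$$

Let $\pi(h|\theta)$ be a family of prior densities on $(0,\infty)$, let $\theta_0$ be the true hyperparameter vector, and put $\pi(h)=\pi(h|\theta_0)$. The target bandwidth is

$$
h_0(x)=\frac{q(x)}{p(x)},\qquad p(x)=\int f(x|h)\pi(h)\,dh,\qquad q(x)=\int hf(x|h)\pi(h)\,dh. \tag{1}
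$$

As in CGZ, this definition presupposes $0<p(x)<\infty$, and only such points $x$ are considered. For a bounded nonnegative kernel it follows that $0<q(x)\le\|K\|_\infty$, and so $0<h_0(x)<\infty$.

Replacing $f(x|h)$ by $\widehat f(x|h)$ in (1) defines $p_n(x)$, $q_n(x)$ and $h_n(x)=q_n(x)/p_n(x)$. Replacing $\theta_0$ by an estimator $\widehat\theta$ as well gives the SLB estimator

$$
\widehat h_n(x)=\frac{\widehat q_n(x)}{\widehat p_n(x)}
=\frac{\int h\widehat f(x|h)\pi(h|\widehat\theta)\,dh}{\int \widehat f(x|h)\pi(h|\widehat\theta)\,dh}. \tag{2}
$$

An undefined ratio may be given any value. The proof shows that this occurs with probability tending to zero.

It is convenient to integrate out the bandwidth one observation at a time. Put

$$
A_i(x)=\int K_h(X_i-x)\pi(h)\,dh,\qquad B_i(x)=\int hK_h(X_i-x)\pi(h)\,dh.
$$

By Tonelli's theorem,

$$
p_n(x)=\frac1n\sum_{i=1}^nA_i(x),\quad q_n(x)=\frac1n\sum_{i=1}^nB_i(x),\quad p(x)=\mathbb EA_1(x),\quad q(x)=\mathbb EB_1(x). \tag{3}
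$$

## 3 Asymptotic theory

The mixing coefficient $\alpha(j)$ is the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $k$, $E\in\sigma(X_i:i\le k)$ and $F\in\sigma(X_i:i\ge k+j)$.

**Assumption 1.** The process $\{X_i\}$ is strictly stationary, and $\sum_{j\ge1}\alpha(j)^{1-2/\delta}<\infty$ for some $\delta>2$.

**Assumption 2.** The kernel $K$ is a bounded probability density.

**Assumption 3.** (i) With the same $\delta$ and $\Lambda(x,h)=\int K^\delta(v)f(x+vh)\,dv$,

$$
\int h^{1-\delta}\,|hp(x)-q(x)|\,\Lambda(x,h)\,\pi(h)\,dh<\infty.
$$

(ii) There are $\epsilon>0$ and a function $L\ge0$ with $\int(1+h)f(x|h)L(h)\,dh<\infty$ such that

$$
|\pi(h|\theta)-\pi(h|\theta_0)|\le L(h)\|\theta-\theta_0\|\quad\text{whenever }\|\theta-\theta_0\|\le\epsilon.
$$

**Assumption 4.** $\sqrt n(\widehat\theta-\theta_0)=o_P(1)$.

All of these conditions are contained in Assumptions 1–4(i) of CGZ. They also require $\mathbb E|X_1|^\delta<\infty$, a continuous symmetric kernel with finite second moment, and $\int|hp(x)-q(x)|\pi(h)\,dh<\infty$. These further conditions are not used here.

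Let $Q(x)=p^2(x)$ and

$$
V_i(x)=p(x)B_i(x)-q(x)A_i(x),
$$

which has mean zero by (3). For points $x_1,\dots,x_N$, define

$$
\gamma_{ab}(s)=\mathbb E[V_1(x_a)V_{1+s}(x_b)],\qquad
\Gamma_{ab}=\gamma_{ab}(0)+\sum_{s=1}^\infty\{\gamma_{ab}(s)+\gamma_{ba}(s)\}. \tag{4}
$$

**Theorem 1.** *Let $N\ge1$, and let Assumptions 1–4 hold at the fixed points $x_1,\dots,x_N$. Then the series in (4) converges absolutely and, as $n\to\infty$,*

$$
\left[\sqrt n\big(\widehat h_n(x_1)-h_0(x_1)\big),\dots,\sqrt n\big(\widehat h_n(x_N)-h_0(x_N)\big)\right]\to_D\mathcal N(0,\Sigma_N),
$$

*where $\Sigma_{N,ab}=Q^{-1}(x_a)\Gamma_{ab}Q^{-1}(x_b)$ and $\Sigma_N$ may be singular. The same conclusion holds for $h_n$ in place of $\widehat h_n$ under Assumptions 1, 2 and 3(i) alone.*

**Remark 1.** The first assertion gives Theorems 3 and 4 of CGZ, and the second gives their Theorems 1 and 2. To recover their notation, note that $V_i(x)=\int[hp(x)-q(x)]K_h(X_i-x)\pi(h)\,dh$. The corresponding absolute integral is at most $p(x)B_i(x)+q(x)A_i(x)$, which is square integrable by Step 1 of Appendix A. Fubini's theorem therefore gives

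$$
\gamma_{ab}(s)=\iint[up(x_a)-q(x_a)][vp(x_b)-q(x_b)]\,S_{uv,s}(x_a,x_b)\,\pi(u)\pi(v)\,du\,dv,
$$

where $S_{uv,s}(x_a,x_b)=\mathrm{Cov}\{K_u(X_1-x_a),K_v(X_{1+s}-x_b)\}$. When $x_a=x_b=x$, this covariance is their $R_{uv}(x)$ for $s=0$ and their $G_{uv,s}(x)$ for $s\ge1$. Hence $\Sigma_{N,aa}$ is exactly their $\Sigma_0(x_a)$.

**Remark 2.** Off the diagonal, CGZ write $2\gamma_{ab}(s)$ where (4) has $\gamma_{ab}(s)+\gamma_{ba}(s)$. The two agree for time-reversible processes. In general their matrix has to be read as its symmetric part, which has the same quadratic form and equals the $\Sigma_N$ above.

**Remark 3.** As in Theorems 1–4 of CGZ, the prior does not vary with $n$. Their Theorem 5 is a separate statement about the density estimator when $h_0(x)\to0$, and it is not treated here.

## 4 Conclusions

The localized bandwidth is a ratio of two sample means. Under Assumptions 1–4, Jensen's inequality supplies the moments needed for a central limit theorem, and Markov's inequality shows that estimating the hyperparameters changes both means by $o_P(n^{-1/2})$. These two facts give root-$n$ asymptotic normality at any finite set of points.

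## References

Bernstein, S., 1927. Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. Mathematische Annalen 97, 1–59.

Cheng, T., Gao, J., Zhang, X., 2014. Semiparametric localized bandwidth selection for kernel density estimation. Working Paper 27/14, Department of Econometrics and Business Statistics, Monash University.

Cheng, T., Gao, J., Zhang, X., 2019. Nonparametric localized bandwidth selection for kernel density estimation. Econometric Reviews 38 (7), 733–762.

Davydov, Yu. A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory of Probability and its Applications 13 (4), 691–696.

de Lima, M. S., Atuncar, G. S., 2011. A Bayesian method to estimate the optimal bandwidth for multivariate kernel estimator. Journal of Nonparametric Statistics 23 (1), 137–148.

Fan, J., Yao, Q., 2003. Nonlinear Time Series: Nonparametric and Parametric Methods. Springer, New York.

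Gangopadhyay, A., Cheung, K., 2002. Bayesian approach to the choice of smoothing parameter in kernel density estimation. Journal of Nonparametric Statistics 14 (6), 655–664.

Ibragimov, I. A., 1962. Some limit theorems for stationary processes. Theory of Probability and its Applications 7 (4), 349–382.

Kulasekera, K. B., Padgett, W. J., 2006. Bayes bandwidth selection in kernel density estimation with censored data. Journal of Nonparametric Statistics 18 (2), 129–143.

Masry, E., 2005. Nonparametric regression estimation for dependent functional data: asymptotic normality. Stochastic Processes and their Applications 115 (1), 155–177.

Newey, W. K., McFadden, D., 1994. Large sample estimation and hypothesis testing. In: Handbook of Econometrics, Vol. 4. Elsevier, Amsterdam, 2111–2245.

Rio, E., 1993. Covariance inequalities for strongly mixing processes. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 29 (4), 587–597.

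Silverman, B. W., 1986. Density Estimation for Statistics and Data Analysis. Chapman & Hall, London.

Volkonskii, V. A., Rozanov, Yu. A., 1959. Some limit theorems for random functions. I. Theory of Probability and its Applications 4 (2), 178–197.

## Appendix A

The only fact about mixing that we need is the central limit theorem of Ibragimov (1962), which CGZ quote from Theorem 2.21 of Fan and Yao (2003).

**Lemma 1.** *Let Assumption 1 hold, and let $Y_i=g(X_i)$ for a real Borel function $g$ with $\mathbb EY_1=0$ and $\mathbb E|Y_1|^\delta<\infty$. Then the series $\sigma^2=\mathbb EY_1^2+2\sum_{s\ge1}\mathbb E[Y_1Y_{1+s}]$ converges absolutely, and $n^{-1/2}\sum_{i=1}^nY_i\to_D\mathcal N(0,\sigma^2)$. The value $\sigma^2=0$ is allowed.*

### Proof of Theorem 1

Fix $x\in\{x_1,\dots,x_N\}$ and omit it from the notation.

**Step 1: Moments.** Clearly $0\le B_1\le\|K\|_\infty$. For $A_1$, put $M(h)=\mathbb E[K_h(X_1-x)^\delta]=h^{1-\delta}\Lambda(x,h)$. If $h\le h_0/2$, then $|hp-q|\ge q/2$. If $h>h_0/2$, then $M(h)\le(2\|K\|_\infty/h_0)^\delta$. Jensen's inequality for the density $\pi$ and Assumption 3(i) thus give

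$$
\mathbb EA_1^\delta\le\int M(h)\pi(h)\,dh
\le\frac2q\int|hp-q|\,M(h)\pi(h)\,dh+\left(\frac{2\|K\|_\infty}{h_0}\right)^{\delta}<\infty.
$$

Hence $\mathbb E|V_1|^\delta<\infty$, and Lemma 1 applied to $A_i-p$ gives $p_n=p+o_P(1)$.

**Step 2: Hyperparameters.** The event $\|\widehat\theta-\theta_0\|\le\epsilon$ has probability tending to one. On this event, Assumption 3(ii) gives

$$
|\widehat p_n-p_n|+|\widehat q_n-q_n|\le\|\widehat\theta-\theta_0\|\int(1+h)\widehat f(x|h)L(h)\,dh. \tag{5}
$$

The integral is nonnegative, and its expectation is the finite constant $\int(1+h)f(x|h)L(h)\,dh$. It is therefore $O_P(1)$ by Markov's inequality. By Assumption 4, the left side of (5) is $o_P(n^{-1/2})$.

**Step 3: The ratio.** By (3), $pq_n-qp_n=n^{-1}\sum_{i=1}^nV_i$. Steps 1 and 2 then give

$$
\sqrt n(\widehat h_n-h_0)=\frac{\sqrt n\,(p\,\widehat q_n-q\,\widehat p_n)}{p\,\widehat p_n}
=\frac{n^{-1/2}\sum_{i=1}^nV_i+o_P(1)}{Q+o_P(1)}. \tag{6}
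$$

For every $c\in\mathbb R^N$, Step 1 allows Lemma 1 to be applied to $Y_i=\sum_ac_aV_i(x_a)$. Taking $c$ to be a coordinate vector or a sum of two shows that the series in (4) converges absolutely, and for general $c$ we have $\sigma^2=c'\Gamma c$. By the Cramér–Wold device,

$$
n^{-1/2}\sum_{i=1}^n[V_i(x_1),\dots,V_i(x_N)]\to_D\mathcal N(0,\Gamma).
$$

The assertion for $\widehat h_n$ follows from (6) and Slutsky's theorem. For $h_n$, take $\widehat\theta=\theta_0$, in which case Step 2 is not needed. ∎

## Appendix B

This appendix derives Lemma 1 from the definition of $\alpha(j)$. The ideas are classical. Inequalities (7) and (8) are due to Volkonskii and Rozanov (1959) and Davydov (1968), and their derivation through level sets follows Rio (1993). The rest is truncation combined with the blocks of Bernstein (1927), as in Ibragimov (1962). The blocks are taken short enough for their normalized sums to be uniformly small, as is common in kernel estimation (for example, Masry, 2005).

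### Proof of Lemma 1

Put $\eta=1-2/\delta\in(0,1)$, and write $\mathrm{Cov}(U,W)=\mathbb E[UW]-\mathbb EU\,\mathbb EW$ for real or complex variables.

**Covariance bounds.** Let $U$ be a function of the observations up to some time, and $W$ a function of the observations at least $j$ steps after that time. Suppose first that both are nonnegative and square integrable. Writing $U=\int_0^\infty1\{U>s\}\,ds$, and likewise for $W$, gives

$$
|\mathrm{Cov}(U,W)|\le\int_0^\infty\!\!\int_0^\infty\min\{\alpha(j),P(U>s),P(W>t)\}\,ds\,dt.
$$

If $U,W\le1$, the right side is at most $\alpha(j)$. If $\|U\|_\delta,\|W\|_\delta\le1$, Markov's inequality with $u=\max(s,t)$ bounds it by

$$
\int_0^\infty2u\min\{\alpha(j),u^{-\delta}\}\,du=\alpha(j)^\eta/\eta.
$$

Splitting real and imaginary parts into positive and negative parts yields

$$
|\mathrm{Cov}(U,W)|\le16\,\alpha(j)\quad\text{for complex }U,W\text{ with }|U|,|W|\le1, \tag{7}
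$$

$$
|\mathrm{Cov}(U,W)|\le4\eta^{-1}\alpha(j)^\eta\|U\|_\delta\|W\|_\delta\quad\text{for real }U,W\in L^\delta. \tag{8}
$$

By (8), the series for $\sigma^2$ converges absolutely. Dominated convergence then gives

$$
\frac1n\Big\|\sum_{i=1}^nY_i\Big\|_2^2=\mathbb EY_1^2+2\sum_{s=1}^{n-1}\Big(1-\frac sn\Big)\mathbb E[Y_1Y_{1+s}]\to\sigma^2. \tag{9}
$$

Also by (8), for every finite index set $I$ and every real, mean-zero $\varphi(X_1)\in L^\delta$,

$$
\Big\|\sum_{i\in I}\varphi(X_i)\Big\|_2\le C|I|^{1/2}\|\varphi(X_1)\|_\delta,\qquad C^2=1+8\eta^{-1}\sum_{j\ge1}\alpha(j)^\eta. \tag{10}
$$

**Blocks.** For large $n$, set

$$
\ell=\lceil\sqrt n/\log^2n\rceil,\qquad m=\lceil\sqrt n/\log^3n\rceil,\qquad k=\lfloor n/(\ell+m)\rfloor.
$$

Then $k\sim\sqrt n\log^2n$ and $k\ell/n\to1$. Since $\alpha$ is nonincreasing, $m\alpha(m)^\eta\le\sum_j\alpha(j)^\eta$. As $1/\eta>1$, it follows that $k\alpha(m)=O(km^{-1/\eta})\to0$.

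Let $\widetilde Y_i$ be $Y_i1\{|Y_i|\le\log n\}$ minus its mean, so that $d_n=\|Y_1-\widetilde Y_1\|_\delta\to0$. Define the identically distributed block sums

$$
Z_r=n^{-1/2}\sum_{i=1}^{\ell}\widetilde Y_{(r-1)(\ell+m)+i},\qquad r=1,\dots,k.
$$

Applying (10) to the omitted indices and to the truncation errors gives

$$
\Big\|n^{-1/2}\sum_{i=1}^nY_i-\sum_{r=1}^kZ_r\Big\|_2\le C(1-k\ell/n)^{1/2}\|Y_1\|_\delta+Cd_n\to0. \tag{11}
$$

In the same way, $\|\ell^{-1/2}\sum_{i=1}^\ell(Y_i-\widetilde Y_i)\|_2\le Cd_n$. Together with (9), this shows that $k\,\mathbb EZ_1^2\to\sigma^2$.

**Characteristic functions.** Since $|Z_1|\le2\ell n^{-1/2}\log n\to0$, we have $k\,\mathbb E|Z_1|^3\to0$. For fixed real $t$, Taylor's formula therefore gives

$$
\mathbb Ee^{\mathrm itZ_1}=1-\frac{t^2\sigma^2/2+o(1)}{k},\qquad\text{so that}\qquad\big(\mathbb Ee^{\mathrm itZ_1}\big)^k\to e^{-t^2\sigma^2/2}.
$$

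Using (7) to split off one block at a time,

$$
\Big|\mathbb Ee^{\mathrm it(Z_1+\dots+Z_k)}-\big(\mathbb Ee^{\mathrm itZ_1}\big)^k\Big|\le16\,k\,\alpha(m)\to0.
$$

Thus $Z_1+\dots+Z_k\to_D\mathcal N(0,\sigma^2)$, and the lemma follows from (11). ∎
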